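# Standard Errors and Critical Values for Time Series Regressions under Stationarity and a Central Limit Theorem Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic normality of least squares and the oracle property of the adaptive lasso require only strict stationarity, a law of large numbers for the regressors, and a central limit theorem for the scores. We study what inference these assumptions support when the number of regressors is fixed and validity is required asymptotically, one process at a time. First, no standard error is consistent. Every standard error that is consistent for finitely dependent data makes the $t$-test overreject, at any given level, for some process along a subsequence of sample sizes. The process can be taken ergodic, with all moments finite and absolutely summable autocovariances. Second, root-$n$ inference remains possible. We construct a standard error that is consistent under strong mixing and, with an explicit larger critical value, gives valid intervals under the three assumptions alone. At the 5% level, 10.2 suffices. Third, as the level $\alpha$ tends to zero, this critical value grows like $\sqrt{\log(1/\alpha)/\alpha}$. No valid confidence set has a smaller order of median length, in standard errors, for all finitely dependent processes.

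## 1 Introduction

The theory of time series regression is often built on high-level conditions. One assumes that the data are stationary and that certain sums obey a law of large numbers and a central limit theorem, and leaves the form of the dependence open. Audrino and Camponovo (2013) show that this is enough for the oracle property of the adaptive lasso of Zou (2006). They then take the class of all such processes as the parameter space of a test. Its critical value is a normal quantile times an unknown asymptotic standard deviation. This raises the question of whether inference can be carried out without further assumptions.

The available methods do assume more. Kernel estimators of the variance (Newey and West, 1987; Andrews, 1991; and recently Ge and Liu, 2026) use weak dependence conditions. Subsampling (Carlstein, 1986; Politis and Romano, 1994) uses strong mixing. The tests of Kiefer, Vogelsang and Bunzel (2000) and Ibragimov and Müller (2010) avoid consistent variance estimation, but need an invariance principle or joint normality of several block sums. A stationary process can satisfy the central limit theorem without the invariance principle (Giraudo and Volný, 2014).

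The closest negative results are those of Pötscher (2002) and Müller (2007). The first rules out uniformly reliable inference on a spectral density at a point. The second shows that consistent variance estimators are fragile within the class of arrays that satisfy an invariance principle. In both, the unfavorable law changes with the sample size, and in Müller's class self-normalized tests remain valid. Here the process is fixed, and we ask only for the weakest usual form of validity.

We obtain three results.

1. The asymptotic variance cannot be estimated consistently, and normal critical values fail at every level for every standard error that is consistent under finite dependence (Theorem 4.1).
2. A confidence set whose median half-length is at most $c\ge2$ standard errors under finite dependence has worst-case error probability of order at least $(\log c)/c^2$ (Theorem 4.2). This covers self-normalized and bootstrap procedures.
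3. An explicit interval attains this order in every regression that satisfies the high-level conditions (Theorem 5.1). It also applies after the adaptive lasso.

The negative results already hold for a regression on a constant. Their constants are not explicit, so the bounds match in order only.

The main tool is a process whose increments are stationary and each distributed as those of Brownian motion, but whose path has a much smaller variance with a probability of the largest possible order. Other processes that imitate marginal laws of Brownian motion are constructed by Föllmer, Wu and Yor (2000). Prescribing two-point laws is analogous to the realizability problem for point processes (Kuna, Lebowitz and Speer, 2007). We pass to a single counterexample by successive modifications at longer and longer time scales, a scheme familiar from ergodic theory (see Ornstein and Weiss, 2007).

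Section 2 fixes the notation. Section 3 presents the process just described, and Section 4 derives the limits on inference. Section 5 gives the valid procedure, and Section 6 concludes. The theorems are proved in the appendix.

## 2 Model and Notation

We observe $(Y_t,Z_t)$, $t=1,\dots,n$, from
$$Y_t=\theta'Z_t+\epsilon_t,\qquad \theta\in\mathbb R^p,$$
where $p$ is fixed. The vector $Z_t$ may contain lags of $Y_t$, current covariates and lagged predictors.

**Assumption 1.** The process $(Y_t,Z_t)$ is strictly stationary, and
$$\hat C=\frac1n\sum_{t=1}^nZ_tZ_t'\to_{pr}C,\qquad \frac1{\sqrt n}\sum_{t=1}^n\epsilon_tZ_t\to_dN(0,\Omega),$$
for nonrandom nonsingular matrices $C$ and $\Omega$.

Fix a coordinate $i$. The least squares estimator satisfies $\sqrt n(\hat\theta_i-\theta_i)\to_dN(0,V)$ with $V=(C^{-1}\Omega C^{-1})_{ii}$.

For the negative results we use the location model
$$Y_t=\theta+\epsilon_t. \tag{1}$$
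Call an error process **admissible** if it has the following properties.

- It has the form $\epsilon_t=f(e_t,e_{t-1},\dots)$ for an iid sequence $(e_t)$. In particular it is stationary and ergodic.
- It has mean zero, finite moments of all orders, and absolutely summable autocovariances with sum $V>0$.
- It satisfies $n^{-1/2}\sum_{t\le n}\epsilon_t\to_dN(0,V)$.

Call it **elementary** if, in addition, $f$ depends on finitely many arguments. In that case the central limit theorem is automatic (Hoeffding and Robbins, 1948). Admissible errors satisfy Assumption 1 in model (1).

Throughout, $\zeta$ is a standard normal variable, $\varphi$ is its density, and $z_\alpha$ solves $P(|\zeta|>z_\alpha)=\alpha$. Procedures may be randomized. Confidence sets are jointly measurable in the data and the parameter, and $|\cdot|$ denotes their Lebesgue measure.

## 3 Gaussian Increments and the Variance of a Path

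Assumption 1 determines the limit law of each block sum, but says little about several block sums jointly. The next theorem measures the freedom that remains.

**Theorem 3.1.** *There is an absolute constant $K_0\ge1$ with the following property. Let $0<\sigma\le1/4$, $v\ge1$, $T\ge2$, and*
$$\beta=\frac1{K_0(\sigma^{-2}+e^{K_0v^2})}.$$
*There are a continuous process $(F_t)_{t\in\mathbb R}$ with stationary increments and an event of probability $\beta$ such that:*

*(I) $F_t-F_s\sim N(0,t-s)$ whenever $0<t-s\le T$.*

*(II) Conditionally on the event, $(F_t-F_0)_{0\le t\le2}$ is distributed as $(\sigma B_t+\Delta t)_{0\le t\le 2}$. Here $B$ is a standard Brownian motion, and $\Delta$ is independent of $B$, with a density that depends only on $v$ and is at most $1/v$.*

For fixed $v$, the probability $\beta$ is of order $\sigma^2$, and this is the largest possible order. Indeed, consider the nonnegative variable
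$$u^2\Big|\int_0^1e^{\mathrm iuF_t}\,dt\Big|^2. \tag{2}$$
As $u\to\infty$, its expectation tends to $4$ under (I), and its conditional expectation tends to $4/\sigma^2$ under (II). Hence $\beta\le\sigma^2$. The functional (2) is classical in the theory of local times (Berman, 1969). It will provide our standard error in Section 5.

## 4 Limits of Inference

We begin with studentized statistics.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there is $\delta_\alpha>0$ such that the following holds in model (1). If an estimator $\hat V_n\ge0$ satisfies $\hat V_n\to_{pr}V$ for all elementary errors, then for $\theta=0$ and some admissible errors,*
$$\limsup_{n\to\infty}P\Big(\sqrt n\,|\hat\theta-\theta|>z_\alpha\hat V_n^{1/2}\Big)\ge\alpha+\delta_\alpha .$$

An estimator that was consistent for all admissible errors would make this limit equal to $\alpha$. This proves the next statement.

**Corollary 4.1.** *No estimator of $V$ is consistent for all admissible errors in model (1). In particular, none is consistent throughout Assumption 1.*

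Thus the critical value $z_\alpha\sqrt V$ in Corollary 4.1 of Audrino and Camponovo (2013) cannot be estimated consistently over their parameter space. Nor can any resampling scheme consistently estimate the law of $\sqrt n(\hat\theta_i-\theta_i)$ there, since its quantiles would yield an estimator of $V$.

One might hope to avoid the problem by using intervals of random length. The next theorem covers all confidence sets.

**Theorem 4.2.** *There is an absolute constant $\delta_0>0$ such that the following holds in model (1). Let $c\ge2$, and let $\mathcal C_n$ be confidence sets with*
$$\liminf_{n\to\infty}P\big(|\mathcal C_n|\le2c\sqrt{V/n}\big)\ge\tfrac12 \tag{3}$$
*for every $\theta$ and all elementary errors. Then for some $\theta$ and some admissible errors,*
$$\limsup_{n\to\infty}P(\theta\notin\mathcal C_n)\ge\delta_0\,\frac{\log c}{c^2}.$$

For large $c$ this exceeds the bound $1/c^2$ that Chebyshev's inequality gives when $V$ is known.

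Both theorems also apply with serially uncorrelated regression errors. Take iid random signs $Z_t$, independent of $\epsilon$, and let $Y_t=\theta Z_t+Z_t\epsilon_t$. These data are equivalent to model (1) together with independent randomization.

## 5 Valid Inference

Let $\hat\epsilon_t$ be the least squares residuals and put $\hat S_t=\sum_{s\le t}(\hat C^{-1}Z_s)_i\,\hat\epsilon_s$. Choose block lengths $b\to\infty$ with $b/n\to0$. The sample analogue of (2), without the factor $u^2$, is
$$\hat G(u)=\frac1{n-b+1}\sum_{j=0}^{n-b}\Big|\frac1b\sum_{t=1}^b\exp\big(\mathrm iu\hat S_{j+t}/\sqrt b\big)\Big|^2 .$$
Its counterpart for a Brownian motion with variance $V$ has mean $G(u^2V/2)$, where
$$G(x)=\frac{2(x-1+e^{-x})}{x^2}$$
decreases from $G(0)=1$ to $G(\infty)=0$. We therefore set $\hat V(u)=2u^{-2}G^{-1}(\hat G(u))$.

To adapt $u$ to the unknown scale, let $\hat m$ be a median of the numbers $(\hat S_{j+b}-\hat S_j)^2/b$, $0\le j\le n-b$. For a constant $\Lambda\ge3$, define
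$$\hat V=\min\Big\{\Lambda\hat m,\ \sup_{1\le u^2\hat m\le\Lambda}\hat V(u)\Big\}, \tag{4}$$
with $\hat V=0$ if $\hat m=0$. Finally, put
$$c_\alpha=\big(E[\zeta^{-2};|\zeta|>z_\alpha]\big)^{-1/2}=\Big(\frac{2\varphi(z_\alpha)}{z_\alpha}-\alpha\Big)^{-1/2}.$$

**Theorem 5.1.** *Let $\alpha\in(0,1)$ and $c>c_\alpha$. There is $\Lambda$, depending only on $\alpha$ and $c$, such that under Assumption 1:*

*(I) Coverage: every estimator with $\sqrt n(\tilde\theta_i-\theta_i)\to_dN(0,V)$ satisfies*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\tilde\theta_i-\theta_i|>c\hat V^{1/2}\big)\le\alpha .$$

*(II) Length: $\hat V=O_p(1)$. If the process is strongly mixing, then $\hat V\to_{pr}V$.*

Part (I) uses no ergodicity, mixing or moment condition. The following values of $c_\alpha$ are rounded up.

| $\alpha$ | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| $z_\alpha$ | 1.645 | 1.960 | 2.576 |
| $c_\alpha$ | 6.3 | 10.2 | 28.6 |

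Let $c^*(\alpha)$ be the infimum of those $c$ for which some confidence sets in model (1) satisfy (3) and have asymptotic coverage at least $1-\alpha$ for every process obeying Assumption 1.

**Corollary 5.1.** *As $\alpha\to0$,*
$$(1+o(1))\sqrt{\frac{\delta_0\log(1/\alpha)}{2\alpha}}\ \le\ c^*(\alpha)\ \le\ c_\alpha=(1+o(1))\sqrt{\frac{2\log(1/\alpha)}{\alpha}} .$$

The lower bound follows by solving $\alpha\ge\delta_0(\log c)/c^2$ for $c$. The upper bound follows from Theorem 5.1 and $c_\alpha\sim z_\alpha/\sqrt\alpha$.

We return to the adaptive lasso, which minimizes $\sum_t(Y_t-\theta'Z_t)^2+\lambda_n\sum_j|\theta_j|/|\hat\theta_j|$. Suppose that $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. By Theorem 3.1 of Audrino and Camponovo (2013), it selects the set $A$ of nonzero coefficients with probability tending to one. Its coordinates in $A$ have the same limit law as least squares on the regressors in $A$. Applying Theorem 5.1 to that regression gives the following.

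**Corollary 5.2.** *Let Assumption 1 and these conditions on $\lambda_n$ hold, and take $c$ and $\Lambda$ as in Theorem 5.1. For a selected variable, report its adaptive lasso estimate $\pm c(\hat V/n)^{1/2}$, with (4) computed from the selected regressors. For any other variable, report $\{0\}$. For each fixed process, each of these sets has asymptotic coverage at least $1-\alpha$ and length $O_p(n^{-1/2})$.*

Like the oracle property itself, this statement is not uniform in $\theta$ (see Pötscher and Schneider, 2009).

## 6 Conclusions

Stationarity and a central limit theorem suffice for root-$n$ inference, but not for inference with normal critical values. For large $c$, the best worst-case error probability of an interval of $c$ standard errors is of order $(\log c)/c^2$, against the normal tail $P(|\zeta|>c)$ under strong mixing. The dependence conditions used to justify standard errors therefore carry real statistical content.

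Our counterexamples depend on the procedure, and they defeat it along a subsequence of sample sizes. We have not determined the exact optimal critical value. At the 5% level we know that 1.96 is too small for every standard error that is consistent under finite dependence, and that 10.2 is large enough for (4).

## Appendix: Proofs of the Theorems

Below, $K$ is an absolute constant that may change from line to line, and $\varphi_{y,w}$ is the $N(y,w)$ density.

### Proof of Theorem 3.1

We mix a process having property (II) with a second process that restores the Gaussian law of every increment. Four lemmas construct the second process.

Fix $\ell_0>0$. The *cells* of level $k\ge0$ are the intervals $[j\ell,(j+1)\ell)$ with $\ell=2^{-k}\ell_0$ and $j\in\mathbb Z$. Put $\tau(r)=\min(r,1-r)_+$. Lévy's construction of Brownian motion is
$$S_t=S^0_t+\sum_I|I|^{1/2}\,\tau\Big(\frac{t-\min I}{|I|}\Big)g_I .$$
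Here $S^0$ interpolates a Gaussian random walk on $\ell_0\mathbb Z$, and the $g_I$ are independent standard normal variables. Call this law $\mathbb W$. For cells $I,J$ of the same level, let $\mathcal H_{IJ}$ be generated by $S^0$ and the coefficients of the cells that strictly contain $I$ or $J$.

A *perturbation* is a measurable family of functions $d_{\ell,m}(x,g,g')$, for $\ell>0$ and integers $m\ge1$, that are odd in $g$ and in $g'$, together with envelopes $\rho_{\ell,m}(x)\ge|d_{\ell,m}(x,g,g')|$.

Suppose that $I$ lies to the left of $J$, both have length $\ell$, and $m\geq 1$ cells lie between them, with $m\ell\le\ell_0$. Let $x_{IJ}$ be the increment of $S$ across the gap, divided by $\sqrt{m\ell}$. It is $\mathcal H_{IJ}$-measurable. Put
$$d_{IJ}=d_{JI}=d_{\ell,m}(x_{IJ},g_I,g_J),\qquad\rho_{IJ}=\rho_{JI}=\rho_{\ell,m}(x_{IJ}).$$
For all other pairs set these to zero. The *cost* of the perturbation is the least $\kappa$ such that, for all $\ell_0$, all $s,t$, and all cells $I,J$ of the same level,
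$$\sum_{I'\ni s,\,J'\ni t}\|\rho_{I'J'}\|_\infty\le\kappa,\qquad E_{\mathbb W}\Big[\sum_{J'}\rho_{IJ'}\Bigm|\mathcal H_{IJ}\Big]\le\kappa. \tag{A.1}$$

**Lemma A.1.** *If $\kappa\le2^{-9}$, there is a law $P$ under which $S$ is continuous, its increments are invariant in law under a shift by $\ell_0$, and for bounded $f$,*
$$E_Pf(S_t-S_s)=E_{\mathbb W}\Big[f(S_t-S_s)\Big(1+\sum_{I\ni s,\,J\ni t}d_{IJ}\Big)\Big].$$

*Proof.* Keep the law of $S^0$ and draw the coefficients level by level. We maintain two properties for cells $I,J,J'$ of the next level.

(a) On $\mathcal H_{IJ}$, the density of $P$ relative to $\mathbb W$ is $D_{IJ}=1+\sum d_{I'J'}$, where the sum is over $I'\supsetneq I$ and $J'\supsetneq J$. Note that $D_{IJ}\ge1/2$.

(b) On $\mathcal H_{IJ}\vee\mathcal H_{IJ'}$, the density is at most $2$.

Call $I$ *good* if $\sum_{J'}\rho_{IJ'}\le1/32$. By (a), (b) and (A.1), this sum has conditional $P$-expectation at most $4\kappa$ given $\mathcal H_{IJ}$. Hence $I$ and $J$ are both good with conditional probability at least $1-256\kappa\ge1/2$.

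Given all earlier variables, propose each pair of good cells independently with probability $8\rho_{IJ}$. Accept a proposed pair if no other proposed pair shares a cell with it. A conflict has probability at most $2\cdot8/32=1/2$. Thus
$$p_{IJ}:=P(\{I,J\}\text{ is accepted}\mid\mathcal H_{IJ})\ge2\rho_{IJ}.$$
For each accepted pair, draw $(g_I,g_J)$ with density $1+d_{IJ}/(p_{IJ}D_{IJ})$ relative to the standard normal law on $\mathbb R^2$. This density lies in $[0,2]$, and its marginals are standard normal by oddness. Draw different pairs independently, and draw the remaining coefficients as independent standard normals.

Unless $\{I,J\}$ is accepted, $g_I$ and $g_J$ are conditionally independent standard normals. Their density given $\mathcal H_{IJ}$ is therefore $1+d_{IJ}/D_{IJ}$, which propagates (a).

Among three cells at most one pair is accepted. Given all earlier variables, the density of their coefficients is at most $1+8(\rho_{IJ}+\rho_{IJ'}+\rho_{JJ'})$. The product over the levels is at most $e^{24\kappa}\le2$, which propagates (b).

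The rules are invariant under a shift by $\ell_0$. Each $g_I$ is standard normal, so a union bound gives locally uniform convergence of the series. Finally, $S_t-S_s$ involves only $S^0$ and the cells containing $s$ or $t$, so the formula follows from (a) by bounded convergence. ∎

Now take $\log_2(\ell_0/T)$ uniform on $[0,1]$ and shift the grid uniformly modulo $\ell_0$. The resulting process has stationary increments.

Consider an interval of length $t\le T$ whose endpoints lie in cells $I$ and $J$ of length $\ell$. It covers a fraction $r$ of $I$, then $m$ whole cells, then a fraction $r'$ of $J$. Write $L=m+r+r'=t/\ell$. The cell lengths below $T$ occur with intensity $d\ell/(\ell\log2)$, the fraction $r$ is uniform, and $|d\ell|/\ell=dr'/L$. Therefore
$$Ef\Big(\frac{S_t-S_0}{\sqrt t}\Big)=Ef(\zeta)+\frac1{\log2}\sum_{m\ge1}\iint_{[0,1]^2}E_{\mathbb W}[d_{IJ}f]\,\frac{dr\,dr'}L, \tag{A.2}$$
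where $f$ is evaluated at the standardized increment over the interval.

We say that the perturbation has *flux* $\Psi=(\Psi_t)_{t>0}$ if the last term of (A.2) equals $\int f''\Psi_t$ for all $t>0$ and $f\in C_c^\infty$. If its cost is at most $2^{-9}$, the standardized increment then has density $\varphi+\Psi_t''$ for $t\le T$. That last term is linear in $d$ and bounded by $\kappa\|f\|_\infty$, and cost is subadditive. So perturbations can be summed or integrated whenever their costs can. To say that a flux *costs at most* $\kappa$ means that we have a perturbation with that flux and cost at most $\kappa$.

For $0\le a\le1/2$, let $\psi_a=-\varphi_{0,1-a^2}'/\varphi$. This function is odd, and $|\psi_a(g)|\le2|g|e^{-a^2g^2/2}$. Under $\mathbb W$, the parts of the increment in $I$, in the gap and in $J$ are independent. The first has covariance $-\sqrt\ell\,\tau(r)$ with $g_I$, and the last has covariance $\sqrt\ell\,\tau(r')$ with $g_J$. Abbreviate $\tau=\tau(r)$ and $\tau'=\tau(r')$. For
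$$d_{\ell,m}=-\frac{\mu(x)}{\varphi(x)}\,\psi_a(g)\,\psi_{a'}(g'),$$
two integrations by parts give
$$E_{\mathbb W}[d_{IJ}f]=\frac{\tau\tau'}L\int\mu(x)\,Ef''\big(\sqrt{1-h}\,x+\sqrt{h'}\,\zeta\big)\,dx, \tag{A.3}$$
where $h=(r+r')/L$ and $h'=h-(a^2\tau^2+a'^2\tau'^2)/L$.

For a family $\mu=(\mu_t)_{t>0}$ of signed densities, let $(\mathcal T_{h,h'}\mu)_t$ be the image of $\mu_{(1-h)t}$ under the Markov kernel $x\mapsto\sqrt{1-h}\,x+\sqrt{h'}\zeta$.

**Lemma A.2.** *For each integer $M\ge1$ there is a random pair $0\le h'\le h\le2/M$ such that, for every $\mu$, the flux $\mathcal A_M\mu=E\mathcal T_{h,h'}\mu$ costs at most*
$$KM^2\min\Big\{\sup_t\|\mu_t/\varphi\|_\infty,\ \sup_t\|\mu_t/\varphi\|_1+M^{-1/2}\sup_t\|\mu_t/\varphi\|_\infty\Big\}.$$
*The norms are taken with respect to Lebesgue measure.*

*Proof.* In (A.3) take $a=a'=1/2$. Use the function $b_M\mu_{m\ell}$ for $M\le m<2M$, and zero for other $m$. Choose $b_M\le KM$ so that the weights $b_M\tau\tau'/(L^2\log2)$ in (A.2) have total mass one. The flux has the stated form, and we can take $\rho_{\ell,m}=KM|\mu_{m\ell}|/\varphi$.

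For fixed $s,t$, the number $m$ at least doubles from one level to the next. So the first sum in (A.1) has at most one nonzero term. The second has at most $2M$, which proves the first bound.

For the second bound, measure time in units of $\ell$. The $\sigma$-field $\mathcal H_{IJ}$ reveals the path on a set $\mathcal P$ that contains the endpoints of $I$. This set divides the line into cells, at most four of each level $k\ge1$. On either side of $I$, the far endpoints of the relevant gaps lie among $M$ consecutive integers. Since $M\ell\le\ell_0$ whenever there is a relevant gap, this range meets at most four cells of each length $2^j<M$ and a bounded number of longer ones.

Consequently the range contains at most $K\log(2M)\le K\sqrt M$ points of $\mathcal P$. Its other points $y$ satisfy
$$\sum_y\operatorname{dist}(y,\mathcal P)^{-1/2}\le K\sum_{2^j<M}2^{j/2}+K\sqrt M\le K\sqrt M .$$
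For these points, the Brownian bridge variance shows that the standardized gap increment has conditional density at most $K(M/\operatorname{dist}(y,\mathcal P))^{1/2}$. The second expression in (A.1) is therefore at most $KM\sup\|\rho_{\ell,m}\|_1+K\sqrt M\sup\|\rho_{\ell,m}\|_\infty$. ∎

The operators $\mathcal A_M$ approximate the identity. The next lemma removes the approximation error.

**Lemma A.3.** *(i) Let $0<w\le1/4$. Let $\nu_t$, $t>0$, be signed measures on $[-Y,Y]$ that extend holomorphically to $|\arg t|<1$, with total variation at most one. Then the flux $\mu_t=\int\varphi_{y,w}\,\nu_t(dy)$ costs at most $Kw^{-2}e^{KY^2}$.*

*(ii) For $1/4\le w<1$, the flux $\mu_t=\varphi_{0,w}$ costs at most $K(1-w)^{-2}$.*

*Proof.* In case (ii) let $\nu_t$ be the unit mass at zero. Put $M_0=\lceil K'/\min(w,1-w)\rceil$ for a large absolute constant $K'$, and $M_k=4^kM_0$. Define $\mu^{(0)}=\mu$ and $\mu^{(k)}=\mu^{(k-1)}-\mathcal A_{M_k}\mu^{(k-1)}$.

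Let $(h_j,h_j')$ be independent pairs associated with the $M_j$. Then $\mu^{(k)}_t$ is the expectation of $\sum_{z\in\{0,1\}^k}(-1)^{z_1+\dots+z_k}\Gamma(z)$, where
$$\Gamma(z)=\big(\mathcal T_{z_kh_k,z_kh_k'}\cdots\mathcal T_{z_1h_1,z_1h_1'}\mu\big)_t=\int\varphi_{y\sqrt{\Pi},\,\tilde w}\ \nu_{t\Pi}(dy).$$
Here $\Pi=\prod_j(1-z_jh_j)$, and $\tilde w$ is obtained from $w$ by the successive maps $w\mapsto(1-z_jh_j)w+z_jh_j'$.

This formula is holomorphic on the polydisc $|z_j|\le2^j$. There $\sum_j|z_jh_j|\le2/M_0$, so $|\Pi-1|+|\tilde w-w|\le K/M_0$. Schwarz's lemma, applied in each variable, gives for either norm
$$\|\mu_t^{(k)}/\varphi\|\le2^{-k(k-1)/2}\sup\|\Gamma(z)/\varphi\| . \tag{A.4}$$

In case (i), we have $|\tilde w-w|\le w/10$ and $|y\sqrt\Pi-y|\le Yw$. Hence
$$|\varphi_{y\sqrt\Pi,\tilde w}(x)|\le Kw^{-1/2}\exp\{KY^2-(x-y)^2/(3w)\}.$$
Since $x^2/2\le(x-y)^2+Y^2$ and $w\le1/4$, the ratio to $\varphi(x)$ is at most $Kw^{-1/2}\exp\{KY^2-(x-y)^2/(12w)\}$. Thus $\|\Gamma/\varphi\|_1+M_0^{-1/2}\|\Gamma/\varphi\|_\infty\le Ke^{KY^2}$.

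In case (ii), we have $\operatorname{Re}(1/\tilde w)\ge1$, so $\|\Gamma/\varphi\|_\infty\le K$.

In both cases $\mu^{(k)}\to0$, so $\mu=\sum_{k\ge1}\mathcal A_{M_k}\mu^{(k-1)}$. By Lemma A.2 and (A.4), the total cost is at most
$$Ke^{KY^2}M_0^2\sum_{k\ge1}16^k2^{-(k-1)(k-2)/2}\le Ke^{KY^2}M_0^2,$$
with $Y=0$ in case (ii). ∎

The bound in (ii) is not integrable at $w=1$. This reflects the need to match the Gaussian tails exactly, which requires a separate perturbation.

**Lemma A.4.** *The flux $\frac12\int_{1/4}^1\varphi_{0,w}\,dw$ has finite cost.*

*Proof.* For $0<a\le1/2$, the odd function $\bar\psi_a=\int_0^a\psi_s\,ds$ is bounded. Take $d_{\ell,1}=-\bar\psi_a(g)\bar\psi_a(g')$, and $d_{\ell,m}=0$ for $m>1$. This perturbation has finite cost.

Apply (A.3) with $\mu=\varphi$ and parameters $s,s'\in[0,a]$, and substitute $z=(s\tau,s'\tau')/\sqrt L$. The flux is $\int_{z\ge0}H(z/a)\,\varphi_{0,1-|z|^2}\,dz$, where $L=1+r+r'$ and
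$$H(z)=\frac1{\log2}\iint_{[0,1]^2}1\{\tau(r)\ge z_1\sqrt L,\ \tau(r')\ge z_2\sqrt L\}\,\frac{dr\,dr'}L .$$
The function $H$ is bounded, vanishes outside $[0,1/2]^2$, and has $H(0)>0$.

It is also smooth near the origin of the closed quadrant. For small $z$, its domain of integration is parametrized by $(u,u')\in[0,1]^2$ through
$$r=u+(1-2u)z_1\sqrt L,\qquad r'=u'+(1-2u')z_2\sqrt L .$$
By the implicit function theorem, this parametrization is a diffeomorphism depending smoothly on $z$.

Choose distinct $a_1,a_2,a_3\in(0,1/2]$ and solve the Vandermonde system
$$\sum_jc_j=\frac2{\pi H(0)},\qquad\sum_jc_j/a_j=\sum_jc_j/a_j^2=0 .$$
Then $\sum_jc_jH(z/a_j)=2/\pi+O(|z|^3)$. In polar coordinates, the corresponding combination of perturbations has flux $\int_{1/4}^1\lambda(w)\varphi_{0,w}\,dw$, with $\lambda(w)=\frac12+O((1-w)^{3/2})$. By Lemma A.3(ii), the remainder costs at most $K\int_{1/4}^1(1-w)^{-1/2}dw<\infty$. ∎

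We can now prove the theorem. Let $\operatorname{tri}(x)$ be the distance from $x$ to $2\mathbb Z$, and set
$$R_t=\sigma B_t+(U+\zeta/\sqrt8)\,\sqrt D\,\operatorname{tri}(t/D+\Theta).$$
Here $U$ is uniform on $[-v,v]$, $\Theta$ is uniform on $[0,2]$, $\log D$ is standard normal, and all the variables are independent. The process $R$ has stationary increments. On the event $\{3\le D\le4,\ \Theta\le1/3\}$, it has the form (II) with $\Delta=(U+\zeta/\sqrt8)/\sqrt D$.

The standardized increment of $R$ at lag $t$ has density
$$q_t=E\varphi_{r_tU,\ \sigma^2+r_t^2/8},\qquad r_t=\frac{|\operatorname{tri}(t/D+\Theta)-\operatorname{tri}(\Theta)|}{\sqrt{t/D}}\le1 .$$
The variable $r_t$ is a fixed function of $\Theta$ and $\log(t/D)$, and the latter has density $\varphi(\cdot-\log t)$. So the law of $r_t$ extends holomorphically to $|\arg t|<1$, with total variation at most $e^{1/2}$.

The heat equation $\partial_w\varphi_{y,w}=\frac12\varphi_{y,w}''$ and the symmetry of $U$ give $\varphi-q_t=\Psi_t''$, where
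$$2\Psi_t=\int_{\sigma^2}^{1/4}E\big[\varphi_{r_tU,w};\ \sigma^2+r_t^2/8\le w\big]dw-\int E(r_t|U|-|y|)_+\,\varphi_{y,1/4}\,dy+\int_{1/4}^1\varphi_{0,w}\,dw .$$
Apply Lemma A.3(i) to the first integrand with $Y=v\sqrt{8w}$, and to the second term with $Y=v$. Apply Lemma A.4 to the third term. The flux $\Psi$ costs at most
$$K\int_{\sigma^2}^{1/4}w^{-2}e^{Kv^2w}dw+Kv^2e^{Kv^2}+K\ \le\ \kappa:=K(\sigma^{-2}+e^{Kv^2}),$$
as one sees by splitting the integral at $w=v^{-2}$.

Define $\beta_1$ by $\beta_1/(1-\beta_1)=2^{-9}/\kappa$, and multiply the perturbation by this ratio. By Lemma A.1 and (A.2), there is a process with stationary increments whose standardized increment has density $(\varphi-\beta_1q_t)/(1-\beta_1)$ at every lag $t\le T$. Let $F$ equal this process with probability $1-\beta_1$, and $R$ otherwise. Then (I) holds, and (II) holds on an event whose probability is an absolute multiple of $\beta_1$. Choose $K_0$ large and thin this event at random to probability $\beta$. ∎

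### A construction for Theorems 4.1 and 4.2

Write $S_t(X)=X_1+\dots+X_t$, let $\gamma_X$ be the autocovariance function, and let $d_W$ be the quadratic Wasserstein distance between laws. We use that $d_W^2$ is convex under mixtures and subadditive over independent centered summands.

*Patching.* Let $\xi$ be a stationary sequence and $N\ge1$. Take iid copies $\xi^{(j)}$ and independent uniform variables $U_j$. Let $j(t)$ maximize $U_j$ over $t-N<j\le t$. The *patched* sequence $\xi^{(j(t))}_{t-j(t)}$ is a fixed function of $N$ consecutive terms of an iid sequence. The index $j(t)$ is nondecreasing, and it changes at a given time with probability $2/(N+1)$. Given the $U_j$, the patched sequence consists of independent stretches of $\xi$, each of length at most $N$. Its law on any fixed window tends to that of $\xi$ in total variation as $N\to\infty$.

*Splicing.* A *$\delta$-noise* is an uncorrelated elementary sequence $\xi$ with unit variance such that, for all $t\geq 1$ and $q\ge2$,
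$$d_W\big(S_t(\xi)/\sqrt t,\ \zeta\big)\le\delta,\qquad\|S_t(\xi)\|_q\le K_q\sqrt t .$$
The $K_q$ are fixed, sufficiently large constants.

Let $X$ be elementary with long-run variance $\omega^2$. Let $M$ be a random integer in $[M_0,M_0^2]$ with $P(M=m)\propto1/m$. Let $(M_t)$ be the constant sequence $M$, patched with length $N$. With $X$, $\xi$ and $(M_t)$ independent, define
$$X_t'=X_t+\frac1{M_t}\sum_{j=0}^{M_t-1}(\omega\xi_{t-j}-X_{t-j}). \tag{A.5}$$
This replaces the low frequencies of $X$ by those of $\omega\xi$. The cutoff is random, so that any given time scale is unlikely to be near it.

**Lemma A.5.** *Given $X$, $q\ge2$ and $0<\delta'<\omega^2$, there are $M_0$, $N_0$ and $\delta>0$ with the following property. For every $\delta$-noise and every $N\ge N_0$, the sequence $X'$ is elementary and*
$$\|X_0'-X_0\|_q+\sum_h|\gamma_{X'}(h)-\gamma_X(h)|+\sup_td_W\Big(\frac{S_t(X')}{\sqrt t},\frac{S_t(X)}{\sqrt t}\Big)\le\delta'. \tag{A.6}$$

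*Proof.* Implied constants may depend on $X$ and $q$, but not on $\xi$. The first term is $O(M_0^{-1/2})$. For the other two, suppose first that $M_t\equiv M$.

Let $f(x)=\sum_h\gamma_X(h)x^h$ and $L(x)=M^{-1}\sum_{j<M}x^j$ for $|x|=1$. Given $M$, the autocovariance generating function changes by
$$(f-\omega^2)(|L|^2-2\operatorname{Re}L)+2\omega^2(|L|^2-\operatorname{Re}L).$$
Since $f-\omega^2$ is divisible by $1-x$, the coefficients of the first term have absolute sum $O(1/M)$. The second term has coefficient $\omega^2(M-2h)/M^2$ at lags $\pm h$ for $1\le h<M$, and zero at other lags. Now
$$\sum_{M_0\le m\le M_0^2,\ m>h}\frac{m-2h}{m^3}=\begin{cases}O(M_0^{-1}),&h<M_0,\\ O(M_0^{-2}),&M_0\le h<M_0^2,\end{cases}$$
where the second case uses $\int_h^\infty(x-2h)x^{-3}dx=0$. After averaging over $M$, the second term of (A.6) is $O(1/\log M_0)$.

The sequence $\omega\xi-X$ has a bounded spectral density. Hence, given $M$,
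$$\|S_t(X')-S_t(X)\|_2=O(t/\sqrt M),\qquad\|S_t(X')-\omega S_t(\xi)\|_2=O(\sqrt M). \tag{A.7}$$
Use the first bound if $t\le M$. Otherwise use the second, together with the central limit theorem for $X$ and $t>M_0$. The square of the last term of (A.6) is then at most a constant times
$$\sup_tE\min(t/M,M/t)+\delta^2+o(1),\qquad M_0\to\infty .$$
The supremum is $O(1/\log M_0)$. This determines $M_0$ and $\delta$.

Now let $M_t$ vary. The autocovariances vanish beyond a lag that does not depend on $N$, and they converge to those above as $N\to\infty$. Given $(M_t)$, the difference $S_t(X')-\omega S_t(\xi)$ is a linear combination of the variables $\omega\xi_s-X_s$. Its coefficients are bounded by $M_0+1$. They vanish unless $s$ is within $M_0^2$ of $1$, of $t$, or of a change of $(M_r)_{1\le r\le t}$.

It follows that the conditional second moment of this difference is $O_{M_0}(t)$, and the unconditional one is $O_{M_0}(1+t/N)$. The latter bound handles $t>\sqrt N$. For $t\le\sqrt N$, the former bound and the constant case suffice, because a patch boundary occurs in $[1,t]$ with probability at most $2/\sqrt N$. This proves (A.6), which also shows that the long-run variance of $X'$ is positive. ∎

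*Iteration.* Start with an iid standard normal sequence $X^0$. Obtain $X^k$ from $X^{k-1}$ by Lemma A.5, using new independent variables, $q=k+1$ and $\delta'=\delta_k'\le4^{-k}$. By (A.6), $X^k_t$ converges in every $L^q$ to a limit $X^\infty_t$, and the autocovariances converge in $\ell^1$. The laws of the standardized sums converge uniformly in $t$, so the central limit theorem passes to the limit. Collecting the innovations of all steps shows that $X^\infty$ is a causal function of an iid sequence. Thus $X^\infty$ is admissible.

Let $\chi$ be the first difference of a further iid standard normal sequence. Our errors will be $\epsilon=X^\infty+\chi$. Adding $\chi$ preserves both classes of errors and the long-run variance. Since $(\chi_1,\dots,\chi_n)$ is a nondegenerate Gaussian vector, the laws of the first $n$ terms of $X^k+\chi$ and of $\epsilon$ differ by at most $K_n\|X^k_0-X^\infty_0\|_2$ in total variation, where $K_n$ depends only on $n$.

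At step $k$ we will choose a sample size $n_k\ge k$ at which the procedure fails for the errors $X^k+\chi$. By taking the later $\delta'_j$ small enough, we ensure that each probability concerning the first $n_k$ observations changes by at most $1/k$ in the limit. It therefore suffices to describe one step, with $X$, $\omega$, $M_0$ and $\delta$ given. All patch lengths are chosen after $n$, so patching changes the probabilities below by as little as we wish.

For $s>0$, let $Q^s$ denote $X'+\chi$ when $M_t\equiv M$ and $\xi$ is iid $N(0,s^2)$. For each of the finitely many values of $M$, the sequence $Q^s$ is elementary, with long-run variance $s^2\omega^2$.

### Proof of Theorem 4.1

Write $z=z_\alpha$. Take $F$ and $\beta$ from Theorem 3.1 with $\sigma=1/4$, $v=1$ and $T=2$. Let $B,B'$ be Brownian motions on $[0,4]$, and let $j$ be uniform on $\{j_0+1,\dots,2j_0\}$, all independent. Let $\Pi$ denote linear interpolation at the multiples of $2^{-j}$. The event
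$$\mathcal E=\Big\{\sup_{t\le4}|\Pi B_t-5zt/8|\le z/16\Big\}$$
has probability at least $p_z=P(\sup_{t\le4}|B_t-5zt/8|\le z/16)>0$.

Off $\mathcal E$, let $\tilde F=B'$. On $\mathcal E$, obtain $\tilde F$ from $B'$ by replacing its increments on $[1,3]$ by those of $F$ on $[0,2]$. Given $B$ and $j$, every increment of $\tilde F$ has the Brownian law. Define
$$\Xi=\Pi B+\tilde F-\Pi\tilde F,\qquad W=\Pi B+B'-\Pi B'.$$
Then $W$ is a Brownian motion, and $\Xi$ has the same mean and covariance. The two coincide except on $[1,3]$ when $\mathcal E$ occurs. In that case we call $[1,3]$ a *modified stretch*.

Given $j$, an increment of $\Xi$ at lag $t$ differs in $L^q$ by $O_q(2^{-j/2})$ from that of $W$, and by $O_q(2^{j/2}t)$ from that of $\tilde F$. So its $L^q$ norm is $O_q(\sqrt t)$. Its squared $d_W$-distance from $N(0,t)$ is at most
$$Kt\,E\min(2^{-j}/t,\,2^jt)\le Kt/j_0 .$$
Concatenate iid copies of $\Xi$, take increments over steps of length $1/n$, and multiply them by $\sqrt n$. Shift the origin uniformly modulo $4n$, and patch. For large $j_0$ the result $\xi$ is a $\delta$-noise for every $n$. The moment bound follows from the Marcinkiewicz–Zygmund inequality.

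The sample $Y=X'+\chi$ corresponds to a time window of length one. The at most $M_0^2$ earlier terms used in (A.5) correspond to a margin of vanishing length. Let $H$ be the increment of the concatenated paths $\Pi B$ over the window. It is within $K2^{-j_0/2}$ in $L^2$ of the increments of both $W$ and $\Xi$. Below, limits are taken as $n\to\infty$ and then $j_0\to\infty$. By (A.7),
$$H\to_d\zeta,\qquad\sqrt n\,\hat\theta-\omega H\to_{pr}0 .$$
If the window meets a modified stretch, it lies inside that copy of $[0,4]$, and $z/2\le H\le3z/4$. We consider two disjoint events.

First, suppose that $|H|>z$. The window then meets no modified stretch. Up to an event of vanishing probability, the data coincide with a sample from $Q^1$ built from $W$. For that sample $\hat V_n\to_{pr}\omega^2$. This event contributes $\alpha-o(1)$ to the rejection probability.

Second, suppose that the window lies inside a modified stretch whose copy of $F$ is in the event of Theorem 3.1(II). This has probability at least $p_z\beta/4-o(1)$. The drift cancels in $\tilde F-\Pi\tilde F$. So the increments on the stretch are those of $\Pi B+\sigma(B''-\Pi B'')$, with $B''$ an independent Brownian motion.

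Before restriction to $\mathcal E$, the law of these increments differs from that of $\sigma B''$ only in the variances of finitely many independent Gaussian coordinates. It is therefore absolutely continuous with respect to that law, with a density that does not depend on $n$. Hence the data are contiguous to samples from $Q^\sigma$, and $\hat V_n\to_{pr}\omega^2/16$ on this event. Since $H\ge z/2$, the test rejects there with probability tending to one.

The rejection probability is thus at least $\alpha+p_z\beta/5$ for suitable $j_0$, $n$ and patch lengths. The iteration gives the theorem with $\delta_\alpha=p_z\beta/5$. ∎

### Proof of Theorem 4.2

Put $v=\max\{1,(K_0^{-1}\log c)^{1/2}\}$ and $\sigma=v/(4c)\le1/4$. The probability in Theorem 3.1 satisfies
$$\beta\ge\frac1{K_0(16c^2/v^2+e^{K_0}c)}\ge\frac{\log c}{Kc^2}.$$
Along with the sequences $X^k$, we construct decreasing compact sets $\Theta_k\subset\Theta_0=[0,1]$ of positive measure.

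At step $k$, patch the sequence $\sqrt n(F_{1+t/n}-F_{1+(t-1)/n})$ with length $N\ge2n$, taking $T=N/n$ in Theorem 3.1. All partial sums are exactly Gaussian, so the result is a $0$-noise. Let $n>M_0^2$ and take the patch lengths large. By Theorem 3.1(II), the law of the first $n$ terms of $X'+\chi$ dominates $\beta/2$ times the law of the first $n$ terms of $Q^\sigma+\omega\Delta/\sqrt n$.

Let $\theta$ be uniform on $\Theta_{k-1}$, independently of everything else. Translation is continuous in $L^1$, so the laws of $(\theta+\omega\Delta/\sqrt n,\Delta)$ and $(\theta,\Delta)$ approach each other in total variation. The average error probability is therefore at least
$$\frac\beta2\,P\big(\theta-\omega\Delta/\sqrt n\notin\mathcal C_n(\theta+Q^\sigma)\big)-o(1).$$
The set $\mathcal C_n(\theta+Q^\sigma)$ is independent of $\Delta$. By (3) and Fatou's lemma, it has measure at most $2c\sigma\omega/\sqrt n$ with probability at least $1/2-o(1)$. When it does, it contains $\theta-\omega\Delta/\sqrt n$ with conditional probability at most $2c\sigma/v=1/2$.

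For large $n$, the average error probability thus exceeds $\beta/9$. Choose a compact set $\Theta_k\subset\Theta_{k-1}$ of positive measure on which the error probability exceeds $\beta/9$. The sets $\Theta_k$ have a common point. For this value of $\theta$ and the errors $X^\infty+\chi$, the upper limit of the error probability is at least $\beta/9$. ∎

### Proof of Theorem 5.1

Draw $j$ uniformly from $\{0,\dots,n-b\}$ and $s,t$ uniformly from $\{1,\dots,b\}$, independently of each other and of the data. Put $D_n=(\hat S_{j+t}-\hat S_{j+s})/\sqrt b$. Then $\hat G(u)$ is the conditional expectation of $\cos(uD_n)$ given the data. Up to sign, $D_n$ is the $i$th coordinate of
$$\hat C^{-1}\Big[b^{-1/2}\sum Z_r\epsilon_r-\Big(b^{-1}\sum Z_rZ_r'\Big)\sqrt b\,(\hat\theta-\theta)\Big], \tag{A.8}$$
where the sums run over $|t-s|$ consecutive indices.

By stationarity, $b^{-1}\sum Z_rZ_r'=O_p(1)$. Also $\sqrt b(\hat\theta-\theta)\to_{pr}0$. Hence $D_n\to_d(V|U-U'|)^{1/2}\zeta$, with $U,U'$ independent and uniform on $[0,1]$. It follows that
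$$E\hat G(u)\to G(u^2V/2). \tag{A.9}$$
In the same way, $(\hat S_{j+b}-\hat S_j)/\sqrt b\to_dN(0,V)$. Markov's inequality then gives, for $x>0$,
$$\limsup_nP(\hat m\le xV)\le2P(\zeta^2\le x),\qquad\limsup_nP(\hat m\ge xV)\le2P(\zeta^2\ge x). \tag{A.10}$$

*Part (I).* Choose $\alpha'<\alpha$ with $c_{\alpha'}<c$. We have $xG(x)\uparrow2$ as $x\to\infty$. By monotone convergence, every sufficiently large $x$ satisfies
$$E\big[G(x\zeta^2/c^2);|\zeta|>z_{\alpha'}\big]>G(x). \tag{A.11}$$
Fix such an $x$ for which also $2P(\zeta^2\le1/(2x))<(\alpha-\alpha')/2$. Put $u^2=2x/V$ and $T_n=\sqrt{n/V}(\tilde\theta_i-\theta_i)$.

On the event $A_n=\{VT_n^2>c^2\hat V(u)\}$, we have $\hat G(u)\ge G(xT_n^2/c^2)$. Since $\hat G(u)\ge0$ everywhere, (A.9) implies
$$E\big[G(xT_n^2/c^2);A_n\big]\le G(x)+o(1).$$
Suppose that $P(A_n)\ge\alpha'$ along a subsequence. Since $G$ is decreasing and $T_n\to_d\zeta$, the lower limit of the left side along it is at least the left side of (A.11). This is a contradiction, so $\limsup_nP(A_n)\le\alpha'$.

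By (4), if $VT_n^2>c^2\hat V$ and $A_n$ fails, then one of the following occurs:
$$u^2\hat m<1,\qquad u^2\hat m>\Lambda,\qquad T_n^2>c^2\Lambda/(2x).$$
By (A.10), the first event has upper limiting probability below $(\alpha-\alpha')/2$. The same is true of the union of the other two when $\Lambda$ is large. These choices depend only on $\alpha$ and $c$, which proves (I).

*Part (II).* We have $\hat V\le\Lambda\hat m=O_p(1)$ by (A.10). Suppose that the process is strongly mixing, with coefficients $a(h)\to0$, and let $f$ be bounded and Lipschitz. By (A.8), the conditional expectation of $f(D_n)$ given the data differs by $o_p(1)$ from an average over $j$ of a bounded function of the $j$th block. The variance of that average is
$$O\Big(n^{-1}\Big(b+\sum_{h\le n}a(h)\Big)\Big)\to0,$$
as in Politis and Romano (1994).

So the conditional law of $D_n$ converges weakly in probability, and $\hat G(u)\to_{pr}G(u^2V/2)$ uniformly on compact sets. The same argument shows that $\hat m/V$ converges in probability to the median of $\zeta^2$, which exceeds $1/3$. Since $\Lambda\ge3$, (4) gives $\hat V\to_{pr}V$. ∎
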